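# LOWER CLOSURE FOR BANG-BANG NEUMANN CONTROLS UNDER A GRADIENT BOUND

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

In this paper we study lower closure for the control system

$$\Delta x=u \ \text{ in } G,\qquad \partial_n x=v\in V \ \text{ on } \Gamma\subset\partial G,\qquad |\nabla x|\le M,$$

where $G$ is a smooth bounded domain in $E^\nu$, $\nu\ge2$, and $V$ is a compact nonconvex set of real numbers.

Cowles [1, Theorem 4.1] dispenses with convexity in those variables which are known beforehand to converge strongly. His first example has the control set $\{-1,1\}$, but it acts on the trace of $x$, which is compact. In his second example the control acts on first derivatives, and compactness comes from an imposed bound on all second derivatives. We ask what happens when the control set of the first example acts on the normal derivative, and the bound of the second is replaced by a bound on the gradient. Trace theorems then give only weak convergence of $v$, and [1] would require $V$ to be convex.

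The answer has two parts.

(a) If $V$ is **finite**, no convexity is needed on the boundary. When the states converge uniformly and the distributed controls converge weakly in $L_1$, the boundary controls converge strongly. If $u\in L_s$ with $s>\nu$, the boundary control cannot switch at all on a connected open $\Gamma$.

(b) If $\nu\ge3$ and $V$ is **uniformly perfect**, closure fails for large $M$, even for harmonic states. This covers the middle-thirds Cantor set and arbitrarily thin closed $\varepsilon$-neighborhoods of $\{-1,1\}$.

Both parts give results on the vector Riesz transform $R$ in $E^d$. No nonconstant function with finitely many values has bounded $R$, and for every $M>0$ and every set $E$ of finite measure,

$$|\{|R\chi_E|>M\}|\ \ge\ c(M,d)\,|E|,\qquad c(M,d)>0. \tag{1.1}$$

For $d\ge2$, however, there are nonconstant functions with values in the Cantor set and bounded $R$.

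The closest earlier result is the formula $|\{|R\chi_E|>M\}|=2|E|/\sinh \pi M$ of Stein and Weiss [2], which is special to $d=1$. For $d\ge2$, unboundedness of $R\chi_E$ is elementary when $E$ is smooth. To our knowledge the case of arbitrary measurable sets, inequality (1.1) for large $M$, and (a) and (b) are new. The analogue of (1.1) is false for smooth even kernels [3].

Several ideas are borrowed. Rellich identities were used to control densities by Jerison and Kenig [4]. That a cone constraint together with a differential constraint prevents concentration is a theme of [5] and [6]. Iterated boundary corrections of harmonic gradients with no planar counterpart go back to Wolff [7] and Bourgain and Wolff [8], who made the gradient vanish on a set of positive measure. Our category argument is Kirchheim's [9].

We prove a rigidity theorem in a half space (§2), deduce (a) from it (§3), and then prove (b) (§4).

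## 2. A RIGIDITY THEOREM

Let $d=\nu-1$ and $H=E^d\times(0,\infty)$, with points $X=(\xi,y)$, and let $X_0=(0,1)$. We denote harmonic measure by $\omega_X$ and put $P_Xf=\int f\,d\omega_X$ and $\operatorname{Var}_Xf=P_X|f-P_Xf|^2$. A boundary function and its Poisson integral are denoted by the same letter. A harmonic function is *regular* if it and each of its derivatives are bounded on $H$.

A *conjugate system* is a field $z=(p,\theta)=(\nabla_\xi h,-\partial_yh)$, with $h$ harmonic, which is the Poisson integral of boundary values in $L_4+L_\infty$. Up to sign and an additive constant, $p=R\theta$. For the standard facts on $R$ and BMO we refer to [10]. Since $\nabla_\xi\theta=-\partial_yp$ and $\partial_y\theta=\operatorname{div}_\xi p$, we have $|\nabla\theta|^2\le d|\nabla p|^2$. The variance of $f$ is the Green potential of $2|\nabla f|^2$, and hence

$$\operatorname{Var}_X\theta\le d\operatorname{Var}_Xp. \tag{2.1}$$

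**Lemma 2.1.** There is $A=A(d)$ such that, for every regular conjugate system, $X\in H$, real $q$, and $\lambda>0$,

$$\omega_X\{|p-p(X)|>\lambda\}\le A\lambda^{-1}P_X|\theta-q|.$$

*Proof.* We may take $X=X_0$. Let $f=\theta-q$ and $b=P_X|f|$, and let $f_j$ be the restriction of $f$ to $|\xi|<2^{j+1}$. The size and gradient bounds for the conjugate Poisson kernel give

$$|p(\xi)-p(X)|\le|Rf_j(\xi)|+C2^jb,\qquad |\xi|<2^j,\quad j\ge0.$$

Divide $E^d$ into the unit ball and the annuli $2^{j-1}\le|\xi|<2^j$. The pieces with $C2^jb>\lambda/2$ have total harmonic measure at most $Cb/\lambda$. By the weak $(1,1)$ inequality for $R$, the others contribute at most $C\lambda^{-1}\sum_j2^{-j(d+1)}\|f_j\|_1\le Cb/\lambda$. ∎

**Lemma 2.2.** For every $K\ge1$ there is $\gamma=\gamma(K,d)\in(0,1/2)$ with the following property. Let distinct points of $V$ be at distance at least $g$. Let $m>0$, $\theta$, $e$ be regular harmonic functions with

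$$\partial_ym=\partial_1\theta+\partial_ye,\qquad \operatorname{dist}(\theta,V)\le Km\quad\text{in }H. \tag{2.2}$$

If $m(X)\le\gamma g$ and $P_X(e^2)\le\gamma^2m(X)^2$, then $\omega_X\{m\ge\gamma m(X)\}\ge2\gamma$.

*Proof.* Normalize so that $X=X_0$ and $m(X)=1$. Then $g\ge1/\gamma$ and $P_X(e^2)\le\gamma^2$. The constants $c,C$ depend only on $K,d$. We have $y|\nabla m|\le Cm$, and on a fixed cylinder $|\xi|<r$, $0<y<r$,

$$m\le C_ry^{-d},\qquad \int m(\xi,y)\,d\xi\le C_r,\qquad \iint y|\nabla e|^2\le C_r. \tag{2.3}$$

The first two bounds follow from the Poisson formula. The third holds because the Green function with pole $X_0$ is at least $c_ry$ on the cylinder.

*Step 1: a lower bound for the mass.* Let $0<y_1<1$. On the frustum $y_1\le y\le1$, $|\xi|\le r(y)=1+K(1-y)$, Harnack's inequality gives $m\le C(y_1)$ and $|e|\le C(y_1)\gamma$. If $\gamma$ is small, connectedness gives a single $q\in V$ with $|\theta-q|\le Km$ throughout the frustum. By (2.2),

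$$\frac d{dy}\int_{|\xi|<r(y)}(m-e)\le\int_{|\xi|=r(y)}\big(|\theta-q|-Km+Ke\big)\le C(y_1)\gamma.$$

For small $\gamma$ it follows that $\int_{|\xi|<1+K}m(\xi,y_1)\,d\xi\ge2c$, with $c$ independent of $y_1$. The boundary values outside $D=\{|\xi|<2K+2\}$ contribute at most $Cy_1$ to this integral. Fixing $y_1$ small, we obtain

$$\int_Dm(\xi,0)\,d\xi\ge c. \tag{2.4}$$

*Step 2: two energy bounds.* Put $w=m+1$. Let $L\ge3$, to be fixed later, and require $\gamma\le1/(6KL)$. On $\{w<3L\}$ the point $q\in V$ nearest to $\theta$ is locally constant. Thus $B=(\theta-q)/w$ is smooth there, and $|B|\le K$.

Let $\varphi=\varphi(w)$ be a cutoff equal to $1$ for $w\le L$ and to $0$ for $w\ge2L$, with $|\varphi'|\le C/L$ and $|\varphi''|\le C/L^2$. Let $\chi$ be the indicator of $\{L\le w\le2L\}$. Fix a smooth compactly supported $\zeta$ on $\overline H$ which equals $1$ on $D\times\{0\}$. For smooth $F$, Green's formula reads

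$$\iint y\zeta^2\Delta F=\int_{y=0}\zeta^2F+\iint F\,\Delta(y\zeta^2). \tag{2.5}$$

By (2.3), the right side is at most $C$ whenever $|F|\le Cw$.

The choice $F=(L^2+w^2)^{1/2}-L$ gives the first of the bounds

$$\iint y\zeta^2\chi\frac{|\nabla w|^2}w\le C,\qquad \iint y\zeta^2\varphi^2w|\nabla B|^2\le C. \tag{2.6}$$

For the second take $F=\varphi^2wB^2$. Since $w$ and $wB$ are harmonic, $\Delta(wB^2)=2w|\nabla B|^2$. Hence $\Delta F\ge\varphi^2w|\nabla B|^2-C\chi|\nabla w|^2/w$, and the second bound follows from the first.

*Step 3: a Rellich identity.* Let $Y=(-Be_1,1)$ and $T=w|\nabla B|+|\nabla e|$. By (2.2), $Y\cdot\nabla w=w\,\partial_1B+\partial_ye$, so $|Y\cdot\nabla w|\le T$. Since $w\ge1$, (2.3) and (2.6) give

$$\iint y\zeta^2\varphi^2T^2/w\le C.$$

The field $Z=|\nabla w|^2Y-2(Y\cdot\nabla w)\nabla w$ satisfies $|Z|\le C|\nabla w|^2$ and

$$Z\cdot\nabla y\ge|\nabla w|^2-2T|\nabla w|,\qquad |Z\cdot\nabla w|\le T|\nabla w|^2,\qquad|\operatorname{div}Z|\le C|\nabla B||\nabla w|^2.$$

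The last inequality uses $\Delta w=0$.

The divergence of $y^2\zeta^2\varphi^2w^{-1}Z$ has integral zero. Expand it and use $y|\nabla w|\le Cw$. The term containing $\nabla\zeta$ is bounded by $Cw$ on the support of $\zeta$. With $I=\iint y\zeta^2\varphi^2|\nabla w|^2/w$ we obtain

$$2I\le C+C\iint y\zeta^2(\varphi^2+\varphi\chi)\frac{T|\nabla w|}w\le C+CI^{1/2}.$$

Thus $I\le C$, independently of $L$.

*Step 4: conclusion.* Define $\Phi$ by $\Phi(1)=\Phi'(1)=0$ and $\Phi''(w)=\varphi^2/w$. Then $0\le\Phi(w)\le w\log w$, and $\Phi(w)\ge w(\log L-1)$ for $w\ge L$. On the support of $\zeta$ we have $\Phi(w)\le Cw(1+|\log y|)$, whose integral is bounded by (2.3). Hence (2.5) with $F=\Phi(w)$ gives

$$\int_{D\cap\{w\ge L\}}m(\xi,0)\,d\xi\le\frac C{\log L-1}.$$

Fix $L$ so that this is at most $c/2$. By (2.4), $m\ge c/(4|D|)$ on a subset of $D$ of measure at least $c/(4L)$. The lemma follows on taking $\gamma$ small. ∎

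We write $Z_M=\{(p,\theta):|p|\le M,\ \theta\in V\}$.

**Theorem 2.1 (a rigidity theorem).** Let $V$ be finite and $M,\sigma>0$. There is $\eta>0$ such that, for every conjugate system $z$ and every $X\in H$,

$$P_X\big(\operatorname{dist}(z,Z_M)^4\big)<\eta\quad\text{implies}\quad P_X|z-z(X)|<\sigma.$$

*Proof.* We may assume that $X=X_0$ and that $V$ has at least two points. Let $g$ be their least distance. Suppose that a sequence $z_k$ contradicts the statement. After small translations in $y$, and a decrease of $\sigma$, we may take the $z_k$ regular. We omit the index $k$, and $o(1)$ refers to $k\to\infty$. Put

$$\beta(X)=\min_{q\in V}P_X|\theta-q|.$$

If $\beta(X_0)\to0$, then Lemma 2.1 and the boundedness of $p$ in $L_4(\omega_{X_0})$ give $P_{X_0}|z-z(X_0)|\to0$. We may therefore assume $\beta(X_0)\ge\sigma_0>0$.

*Step 1: a harmonic majorant for $\beta$.* Along a subsequence, the laws of $p$ under $\omega_{X_0}$ converge weakly to a probability measure on $\{|p|\le M\}$. Let $M_*$ be the maximum of $|p|$ on its support. After a rotation, $M_*e_1$ belongs to the support.

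The boundary function $\delta=(|p|-M_*)_+$ tends to $0$ in $L_4(\omega_{X_0})$. By mollification, choose a regular harmonic $e$ whose boundary values exceed $\delta+\delta^2+\operatorname{dist}(\theta,V)$ by an amount between $1/k$ and $2/k$. Then $P_{X_0}(e^2)=o(1)$. Put

$$m=M_*-p_1+e.$$

On the boundary we have $m>\operatorname{dist}(\theta,V)$ and

$$|p-M_*e_1|^2\le\delta^2+2M_*(M_*-p_1+\delta)\le(2M+1)m.$$

By (2.1), $\operatorname{Var}_X\theta\le d(2M+1)m(X)$.

The separation of $V$ turns this quadratic estimate into a linear one. For real $s,s'$,

$$|s-s'|\le\frac2g|s-s'|^2+\operatorname{dist}(s,V)+\operatorname{dist}(s',V).$$

The first term suffices if $|s-s'|\ge g/2$, and the other two suffice otherwise. Integration against $\omega_X\times\omega_X$ gives

$$\beta(X)\le\frac4g\operatorname{Var}_X\theta+3P_X\operatorname{dist}(\theta,V)\le Km(X),\qquad K=\frac{4d(2M+1)}g+3. \tag{2.7}$$

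In particular (2.2) holds. Let $\gamma$ be given by Lemma 2.2.

We shall use Brownian motion stopped at $\partial H$. Call a point $X$, depending on $k$, *good* if $P_X(e^2)=o(1)$. Then also $e(X)=o(1)$. By Doob's inequality, a path started at a good point consists of uniformly good points, except on an event of probability $o(1)$.

Fix a small $\rho>0$ such that $\lambda=K\rho<\min(\sigma_0,g/4)$. By (2.7), $m(X_0)>\rho$.

*Step 2: a point where $m$ is small.* By the choice of $M_*e_1$, we have $\omega_{X_0}\{m<\rho/2\}\ge2c_\rho>0$ for large $k$. Stop the path from $X_0$ when $m=\rho$. The strong Markov property gives a good point $X_1$ with

$$m(X_1)=\rho,\qquad\omega_{X_1}\{m<\rho/2\}\ge c_\rho.$$

On the boundary set $\{m<\rho/2\}$ we have $|p-p(X_1)|>\rho/3$ for large $k$. By Lemma 2.1 and (2.7), $\beta_1=\beta(X_1)$ satisfies $c_\rho\rho/(3A)\le\beta_1\le\lambda$.

*Step 3: a point where $m$ and $\beta$ are comparable.* Let $q$ realize $\beta(X_1)$, and put $b(X)=P_X|\theta-q|$. Stop the path from $X_1$ when $b=\lambda$. A path which reaches $\partial H$ unstopped ends where $|\theta-q|=\operatorname{dist}(\theta,V)\le e$. By optional stopping, the probability of being stopped is $(\beta_1-o(1))/\lambda$.

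From a stopping point $X'$, Lemma 2.1 shows that the terminal value of $p$ is within $2A\lambda$ of $p(X')$ with probability at least $1/2$. The probability of stopping with $|p(X')-p(X_1)|>6A\lambda$ is therefore at most

$$2\,\omega_{X_1}\{|p-p(X_1)|>4A\lambda\}\le\frac{\beta_1}{2\lambda}.$$

Hence there is a good stopping point $X_2$ with $|p(X_2)-p(X_1)|\le6A\lambda$. Since $\beta=b$ wherever $b\le g/2$, we have for large $k$

$$b(X_2)=\beta(X_2)=\lambda,\qquad\rho\le m(X_2)\le(6A+2)\lambda. \tag{2.8}$$

*Step 4: the contradiction.* Let $\ell=g\min(\gamma,1/(4K))$, and take $\rho$ so small that $(6A+2)\lambda<\ell$. Let $\Pi$ be the probability that $m$ reaches $\ell$ along the path from $X_2$. As in Step 3, $b$ reaches $g/4$ with probability $4\lambda/g-o(1)$. At that moment $m\ge\ell$ by (2.7). Thus

$$\Pi\ge4\lambda/g-o(1). \tag{2.9}$$

Now let $X$ be good, with $\rho\le m(X)\le\ell$. Let $\pi_X$ be the probability that $m$ reaches $m(X)/\gamma$ from $X$. Optional stopping gives $\pi_X\le\gamma$. By Lemma 2.2, with probability at least $\gamma$ the path ends where $m\ge\gamma m(X)$ without having reached that level. Optional stopping then gives $1\ge\pi_X/\gamma+\gamma^2$, that is,

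$$\pi_X\le\gamma(1-\gamma^2)=\gamma^{1+\alpha}\quad\text{with }\alpha>0.$$

Apply this at the successive levels $\gamma^{-j}m(X_2)\le\ell$. By (2.8),

$$\Pi\le\Big(\frac{(6A+2)\lambda}{\gamma\ell}\Big)^{1+\alpha}+o(1).$$

The constants $A,\gamma,\ell,\alpha$ do not depend on $\rho$. For small $\rho$ this contradicts (2.9). ∎

We write $\operatorname{av}_B$ for the mean over a ball $B$, and $\operatorname{osc}(z,B)=\operatorname{av}_B|z-\operatorname{av}_Bz|$.

**Corollary 2.1.** Let $V$ be finite and $M,\sigma>0$. There are $N\ge1$ and $\eta>0$ such that, for every conjugate system with $\|z\|_{BMO}\le M$ and every ball $B\subset E^d$,

$$\operatorname{av}_{NB}\min(1,\operatorname{dist}(z,Z_M))<\eta\quad\text{implies}\quad\operatorname{osc}(z,B)<\sigma.$$

*Proof.* The function $F=\operatorname{dist}(z,Z_M)$ has BMO norm at most $2M$. If $\eta<1/2$, then $F<1$ on half of $NB$. The John–Nirenberg inequality gives $\operatorname{av}_{2^jNB}F^8\le C(1+j)^8$, with $C=C(M,d)$. By the Schwarz inequality, $\operatorname{av}_{NB}F^4\le C\eta^{1/2}$.

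Let $X$ lie over the center of $B$, at height equal to its radius. Then $P_X(F^4)\le CN^d\eta^{1/2}+C/N$, while $\operatorname{osc}(z,B)\le CP_X|z-z(X)|$. Choose $N$ large, then $\eta$ small, and apply Theorem 2.1. ∎

**Corollary 2.2.** A measurable real function on $E^d$ with finitely many values and bounded Riesz transforms is constant a.e. Moreover, (1.1) holds.

*Proof.* In the first case the hypothesis of Theorem 2.1 holds for every $\eta$.

For (1.1), take $\theta=\chi_E$, $|p|=|R\chi_E|$, $V=\{0,1\}$, and $\sigma=1/2$. We may increase $M$ so that it exceeds the dimensional bound for $\|z\|_{BMO}$. Almost every point of $E$ is the center of a ball $B$ in which $E$ has density $1/2$, and then $\operatorname{osc}(z,B)\ge1/2$. By Corollary 2.1, $|R\chi_E|>M$ on a fraction at least $\eta$ of $NB$. Vitali's covering lemma, applied to the balls $NB$, gives (1.1) with $c=5^{-d}\eta$. ∎

## 3. CLOSURE AND LOWER CLOSURE THEOREMS FOR FINITE CONTROL SETS

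Let $G$ be a bounded domain with $C^\infty$ boundary $S$. We write $\nabla_S$ for the tangential gradient and $B(t,\rho)$ for geodesic balls in $S$. Let $\Lambda f$ be the outer normal derivative of the harmonic extension of $f$, and let $\Lambda_0=(-\Delta)^{1/2}$ on $E^d$.

We use two standard facts [11, Chapters 7 and 13]. The operator $\Lambda$ is a classical pseudodifferential operator of order one, whose principal symbol is the Riemannian length of the covector. Operators of order $j$ map $W^{i+j}_s(S)$ boundedly into $W^i_s(S)$ for $1<s<\infty$.

Let $\mathcal X$ be the class of Lipschitz functions $x$ on $\overline G$ with $\Delta x\in L_1(G)$. For such $x$, Green's formula defines $\partial_nx\in L_\infty(S)$, with $|\partial_nx|\le\|\nabla x\|_\infty$. Testing with harmonic functions gives

$$\partial_nx=\Lambda(x|_S)+\mathcal G(\Delta x),\qquad(\mathcal Gu)(s)=\int_G\mathcal P(t,s)u(t)\,dt, \tag{3.1}$$

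where $\mathcal P$ is the Poisson kernel of $G$.

The map $\mathcal G:L_1(G)\to L_1(S)$ has norm one, and it takes weakly null sequences to strongly null ones. Indeed, a thin boundary layer contributes little by equi-integrability, and off that layer the kernel is bounded and continuous. If $u\in L_s(G)$ with $s>\nu$, then $\mathcal Gu$ is continuous, being the normal derivative of a Green potential in $W^2_s(G)$.

**Lemma 3.1.** Let $V$ be finite and $M,\sigma>0$. There are $N,\eta,\rho_0>0$ with the following property. Let $f$ be Lipschitz on $S$ with $|f|+|\nabla_Sf|\le M$, let $c$ be real, $t_0\in S$, and $\rho<\rho_0$. Then

$$\operatorname{av}_{B(t_0,N\rho)}\operatorname{dist}(c+\Lambda f,V)<\eta\quad\text{implies}\quad\operatorname{osc}\big((\nabla_Sf,\Lambda f),B(t_0,\rho)\big)<\sigma.$$

*Proof.* Use normal coordinates $\xi$ at $t_0$. Let $w$ be the product of $f$ with a fixed cutoff equal to $1$ near $\xi=0$. The principal symbols of $\Lambda$ and $\Lambda_0$ agree at $\xi=0$. Hence near that point

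$$\Lambda f-\Lambda_0w=\sum_{i=1}^d\xi_iT_if+T_0f,$$

where $T_1,\dots,T_d$ have order one and $T_0$ has order zero, with bounds uniform in $t_0$. The functions $T_if$ are bounded in $L_{2d}$, and $T_0f$ is bounded in $W^1_{2d}\subset C^{1/2}$. With $c'=T_0f(0)$ we get

$$\operatorname{av}_{|\xi|<r}|\Lambda f-\Lambda_0w-c'|\le CMr^{1/2}.$$

The conjugate system $(\nabla w,\ c+c'+\Lambda_0w)$ has first component and BMO norm bounded by $CM$. Apply Corollary 2.1 to it and take $\rho_0$ small. The errors caused by the metric tend to zero with $\rho_0$. ∎

**Theorem 3.1 (a closure theorem).** Let $\nu\ge2$, let $V$ be finite, and let $\Gamma\subset S$ be measurable. Let $x_k\in\mathcal X$ satisfy

$$|\nabla x_k|\le M\ \text{ in }G,\qquad\partial_nx_k\in V\ \text{ a.e. on }\Gamma, \tag{3.2}$$

$$x_k\to x\ \text{ uniformly},\qquad\Delta x_k\to u\ \text{ weakly in }L_1(G). \tag{3.3}$$

Then $x\in\mathcal X$, $\Delta x=u$, and

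$$\partial_nx_k\to\partial_nx,\qquad\nabla_Sx_k\to\nabla_Sx\qquad\text{strongly in }L_1(\Gamma).$$

In particular $\partial_nx\in V$ a.e. on $\Gamma$.

*Proof.* The first two assertions are clear. Put $f_k=(x_k-x)|_S$ and $z_k=(\nabla_Sf_k,\Lambda f_k)$. Then $z_k\to0$ weakly in $L_2(S)$. By (3.1),

$$\Lambda f_k=\partial_nx_k-\partial_nx-r_k,\qquad r_k\to0\ \text{ in }L_1(S). \tag{3.4}$$

Let $t_0$ be a density point of $\Gamma$ and a Lebesgue point of $\partial_nx$, and put $c=\partial_nx(t_0)$. Then

$$\operatorname{dist}(c+\Lambda f_k,V)\le\operatorname{dist}(\partial_nx_k,V)+|\partial_nx-c|+|r_k|.$$

The first term on the right is uniformly bounded and vanishes on $\Gamma$. Given $\sigma>0$, Lemma 3.1 therefore applies for each small $\rho$ and all large $k$. Since the means of $z_k$ tend to zero,

$$\limsup_k\ \operatorname{av}_{B(t_0,\rho)}|z_k|\le\sigma.$$

By differentiation of integrals, every weak $L_2$ limit of a subsequence of $|z_k|$ vanishes a.e. on $\Gamma$. Thus $z_k\to0$ in $L_1(\Gamma)$, and (3.4) completes the proof. ∎

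We now consider the functional

$$I[x]=\int_Gf_0(t,x,\nabla x,\Delta x)\,dt+\int_\Gamma g_0(t,x,\nabla_Sx,\partial_nx)\,ds.$$

**Theorem 3.2 (a lower closure theorem).** Assume the hypotheses of Theorem 3.1, and let $\Delta x_k$ take values in a closed interval $U$. Let $f_0,g_0$ be continuous and nonnegative, with $f_0$ convex in its last argument. Then $x$ satisfies (3.2), $\Delta x\in U$ a.e., and $I[x]\le\liminf I[x_k]$.

*Proof.* For $\zeta\in C_c^\infty(G)$, integration by parts gives $\int\zeta|\nabla(x_k-x)|^2\to0$. Hence $\nabla x_k\to\nabla x$ in $L_1(G)$. An integral with a nonnegative continuous integrand, convex in the weakly convergent argument, is lower semicontinuous under strong-weak convergence in $L_1$ [12]. The boundary integrals converge by Theorem 3.1 and dominated convergence. The constraint $\Delta x\in U$ is closed and convex, hence weakly closed. ∎

**Theorem 3.3 (absence of switching).** Let $V$ be finite and let $\Gamma\subset S$ be open and connected. If $x\in\mathcal X$, $\Delta x\in L_s(G)$ for some $s>\nu$, and $v=\partial_nx\in V$ a.e. on $\Gamma$, then $v$ is constant a.e. on $\Gamma$.

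*Proof.* Let $B$ be a ball with closure in $\Gamma$, and let $g$ be the least distance in $V$. Apply Lemma 3.1 at $t\in B$ with $f=x|_S$ and $c=\mathcal G(\Delta x)(t)$. Since $\mathcal G(\Delta x)$ is continuous, $\operatorname{osc}(v,B(t,\rho))<g/4$ for all $t\in B$ and all small $\rho$.

We conclude as in [13]. The mean of $v$ on $B(t,\rho)$ is within $g/4$ of $V$ and is continuous in $t$. It therefore stays within $g/4$ of a single point of $V$ as $t$ ranges over $B$. Letting $\rho\to0$, we see that $v$ is constant a.e. on $B$, and hence on $\Gamma$. ∎

## 4. A RELAXATION THEOREM FOR UNIFORMLY PERFECT CONTROL SETS

A compact set $V$ with at least two points is *uniformly perfect* if there is $c_V\in(0,1)$ such that, for every $q\in V$ and $0<r\le\operatorname{diam}V$, some $q'\in V$ satisfies $c_Vr\le|q-q'|\le r$. A *gap* is a bounded component of the complement of $V$.

**Theorem 4.1 (a relaxation theorem).** Let $\nu\ge3$ and let $V$ be uniformly perfect. There is $M=M(V,\nu)$ with the following property. For every smooth bounded domain $G$ and every continuous function $\theta_0$ on $S$ with values in the interior of $\operatorname{co}V$, there are harmonic functions $h_k\in\mathcal X$ such that

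$$|\nabla h_k|\le M,\qquad h_k\to0\ \text{ uniformly},\qquad\theta_0+\partial_nh_k\in V\ \text{ a.e. on }S.$$

Each correction of the normal derivative disturbs the tangential gradient, and we must keep these disturbances from accumulating. The first lemma gives a correction which lowers one tangential derivative wherever a further correction will be needed. It is here that two boundary variables are used.

**Lemma 4.1.** Let $0<\varepsilon\le1/4$. There are constants $0<c_0\le C_0$ and finitely many nonconstant doubly periodic real trigonometric polynomials $\Psi(\xi_1,\xi_2)$, with $|\nabla\Psi|\le C_0$, such that for each $|q|\le1-\varepsilon$ one of them satisfies

$$|q+\Lambda_0\Psi|<1+\varepsilon\ \text{ everywhere},\qquad\partial_1\Psi\le-2c_0\ \text{ wherever }|q+\Lambda_0\Psi|\le1-\varepsilon.$$

*Proof.* Fix $q$ and put $a_0=\pi(1+q)/2$ and $\kappa=\pi\varepsilon/8$. For $|a-a_0|\le\kappa$ and $1/2<r<1$ define

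$$W(a,\sigma)=\frac4\pi\sum_{j\ge1}\frac{r^j}{j^2}\sin ja\,\cos j\sigma,\qquad\text{so that }|W|<3.$$

Let $\Lambda_\sigma$ be the operator $\Lambda_0$ in the single variable $\sigma$. Let $\omega$ be the harmonic measure of the arc $(-a,a)$ of the unit circle at $re^{i\sigma}$. Comparison of Fourier series gives

$$q+\Lambda_\sigma W=2\omega-1+\frac2\pi(a_0-a),$$

$$\partial_aW=-\frac2\pi\Big(\log|1-re^{i(\sigma-a)}|+\log|1-re^{i(\sigma+a)}|\Big).$$

In particular $|q+\Lambda_\sigma W|\le1+\varepsilon/4$.

If $|q+\Lambda_\sigma W|\le1-\varepsilon/2$, then $\varepsilon/8\le\omega\le1-\varepsilon/8$. This forces $\sigma$ to lie within $C(1-r)/\varepsilon$ of $\pm a$ modulo $2\pi$, and so

$$\partial_aW\ge A_r:=\frac2\pi\log\frac{\varepsilon}{C'(1-r)}.$$

Fix $r$ so that $2\kappa A_r>6$.

Choose smooth $2\pi$-periodic functions $\alpha(\tau)$, $a(\tau)$ which run monotonically through four phases:

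1. $\alpha$ rises from $0$ to $1$ while $a=a_0+\kappa$;
2. $a$ falls to $a_0-\kappa$ while $\alpha=1$;
3. $\alpha$ falls to $0$ while $a$ is fixed;
4. $a$ returns to $a_0+\kappa$ while $\alpha=0$.

Put $\psi=\alpha(\tau)W(a(\tau),\sigma)$. Then $|q+\Lambda_\sigma\psi|\le1+\varepsilon/4$. Wherever $|q+\Lambda_\sigma\psi|\le1-\varepsilon/2$, we have

$$\partial_\tau\psi\le b(\tau):=3|\alpha'|+A_r\alpha a'.$$

The integral of $b$ over a period is $6-2\kappa A_r$, so its mean $\bar b$ is negative. Add to $\psi$ a periodic primitive of $\bar b-b(\tau)$. This leaves $\Lambda_\sigma\psi$ unchanged, and now $\partial_\tau\psi\le\bar b<0$ on the set just considered.

Put $\Psi(\xi)=\psi(\delta\xi_1,\xi_2)$. Since $0\le(\delta^2j_1^2+j_2^2)^{1/2}-|j_2|\le\delta|j_1|$, we have $|\Lambda_0\Psi-\Lambda_\sigma\psi|<\varepsilon/8$ for small $\delta>0$. Replace $\Psi$ by a Fourier partial sum which preserves this inequality and changes $\partial_1\Psi$ by less than $\delta|\bar b|/2$. The resulting polynomial serves for all values within $\varepsilon/8$ of $q$. It is nonconstant because $q+\Lambda_0\Psi$ takes its mean value $q$, and there $\partial_1\Psi<0$. Compactness of $[-1+\varepsilon,1-\varepsilon]$ completes the proof. ∎

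The second lemma will protect the region where a correction is cut off.

**Lemma 4.2.** For every $\eta>0$ there is a real trigonometric polynomial $T$ of period $2\pi$ with

$$|\Lambda_0T|<\eta,\qquad-1-\eta<T'<\eta,\qquad T'(0)<-3/4.$$

*Proof.* The function $\log|1-re^{i\sigma}|$ has mean zero. It lies between $\log(1-r)$, its value at $0$, and $\log2$, and its conjugate function is bounded by $\pi/2$. Divide it by $|\log(1-r)|$, with $r$ near $1$, and let $T'$ be a sufficiently long Fourier partial sum. ∎

Apply Lemma 4.1 with $\varepsilon=c_V/4$, and put

$$C_1=(4d+1)C_0,\qquad R_0=(2C_0+C_1+C_1^2/c_0)\operatorname{diam}V.$$

Let $\lambda(\theta)$ be the length of the gap whose closure contains $\theta$, and $0$ if there is none. This function is upper semicontinuous. Hence the set

$$\mathcal O=\{(r,\theta):\ \theta\in\operatorname{int}\operatorname{co}V,\ \ r<R_0-2C_0\lambda(\theta)\}$$

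is open. Let $\mathcal F_0$ be the class of $f\in C^\infty(S)$ for which $(|\nabla_Sf|,\theta_0+\Lambda f)\in\mathcal O$ everywhere. It contains $0$.

**Lemma 4.3.** There is $c_1=c_1(V,d)>0$ with the following property. Let $f\in\mathcal F_0$, let $J$ be a gap of length $\ell$, and let $E=\{\theta_0+\Lambda f\in J\}$. Then there are smooth functions $g$, arbitrarily small in the uniform norm, with

$$f+g\in\mathcal F_0,\qquad\int_S|\nabla_Sg|^2\ge c_1\ell^2|E|.$$

*Proof.* Choose points $q_-,q_+\in V$, one on each side of $J$, at distance between $c_V\ell/2$ and $\ell/2$ from it. Then $\lambda\le\ell/2$ on $(q_-,q_+)\setminus\bar J$.

Fix $t_0\in E$ and put $q=(\theta_0+\Lambda f)(t_0)$. Choose normal coordinates at $t_0$ in which $\nabla_Sf(t_0)=re_1$, where $0\le r<R_J:=R_0-2C_0\ell$. The increasing affine map of $[-1+\varepsilon,1-\varepsilon]$ onto $\bar J$ has slope between $\ell/2$ and $\ell$. Multiplying a polynomial of Lemma 4.1 by this slope, we obtain $\Psi$ with

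$$q+\Lambda_0\Psi\in(q_-,q_+),\qquad|\nabla\Psi|\le C_0\ell,\qquad\partial_1\Psi\le-c_0\ell\ \text{ where }q+\Lambda_0\Psi\in\bar J.$$

*Step 1: a compact set of allowed values.* Consider all pairs

$$p'=(r-s)e_1+\chi\nabla\Psi(\xi),\qquad\theta'=q+\chi\Lambda_0\Psi(\xi), \tag{4.1}$$

where $0\le s\le4dC_0\ell$ and $0\le\chi\le1$, subject to

$$s\ge2C_0\ell\quad\text{if }0<\chi<1. \tag{4.2}$$

They form a compact set. We claim that $(|p'|,\theta')\in\mathcal O$ for each of them. We have $\theta'\in(q_-,q_+)$ and $|r-s|<R_J$, which settles the case $\chi=0$.

If $\theta'\notin\bar J$, then $|p'|<R_0-C_0\ell\le R_0-2C_0\lambda(\theta')$.

If $\theta'\in\bar J$ and $\chi>0$, then $p'-re_1$ has length at most $C_1\ell$ and first component at most $-c_0\ell$. For $\chi=1$ the latter follows from the choice of $\Psi$, and for $\chi<1$ from (4.2). Hence

$$|p'|^2\le r^2-2c_0\ell r+C_1^2\ell^2.$$

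If $r\ge C_1^2\ell/(2c_0)$, this gives $|p'|\le r<R_J$. Otherwise $|p'|\le r+C_1\ell<R_J$. The claim is proved.

By compactness there is $\mu>0$ such that the same inclusion holds for all pairs within $\mu$ of the set (4.1).

*Step 2: realization on $S$.* Let $B$ be a small ball centered at $t_0$, let $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$, and let $\Phi$ be a finite real trigonometric sum. For $g=k^{-1}\chi\Phi(k\xi)$, the expansion of a pseudodifferential operator on oscillating exponentials gives, uniformly on $S$,

$$(\nabla_Sg,\Lambda g)=\chi\big[(\nabla\Phi,\Lambda_0\Phi)(k\xi)+O(\operatorname{diam}B)\big]+O(1/k). \tag{4.3}$$

The first error comes from the variation of the metric, and its constant does not depend on $\chi$.

Take linearly independent unit vectors $N_1,\dots,N_d$ within $\eta<1/3$ of $e_1$, and $T$ from Lemma 4.2. Put

$$\Phi(\xi)=3C_0\ell\sum_iT(N_i\cdot\xi),\qquad s(\xi)=3C_0\ell\sum_i\big(-T'(N_i\cdot\xi)\big)_+.$$

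Then $(\nabla\Phi,\Lambda_0\Phi)=(-se_1,0)+O(\eta)$ and $0\le s\le4dC_0\ell$. Moreover $s\ge2C_0\ell$ in a neighborhood of the hyperplanes $N_i\cdot\xi\in2\pi\mathbb Z$.

Choose $\eta$ so that the error $O(\eta)$ is less than $\mu/4$. Next take $B$ so small that the oscillation of $(\nabla_Sf,\theta_0+\Lambda f)$ on $B$, together with the metric errors for $\Phi$ and $\Psi$, is less than $\mu/4$.

Let $\chi_1$ be a cutoff in $B$ equal to $1$ on $\frac34B$, and put $g_1=k_1^{-1}\chi_1\Phi(k_1\xi)$. The hyperplanes $k_1N_i\cdot\xi\in2\pi\mathbb Z$ divide space into cells of diameter $O(1/k_1)$. For large $k_1$, the union of the closed cells meeting $\frac12B$ lies inside $\frac34B$, and its boundary lies in these hyperplanes. Smoothing its indicator gives a cutoff $\chi_2$ in $\frac34B$ such that

$$\chi_2=1\ \text{ on }\tfrac12B,\qquad s(k_1\xi)\ge2C_0\ell\ \text{ wherever }0<\chi_2<1.$$

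Put $g_2=k_2^{-1}\chi_2\Psi(k_2\xi)$.

Take $k_1$ large, and then $k_2$ large. By (4.3), the values belonging to $f+g_1+g_2$ on $B$ are within $3\mu/4$ of the set (4.1), with $s=\chi_1s(k_1\xi)$ and $\chi=\chi_2$. Outside $B$ they differ from those of $f$ by as little as we please. Since $\nabla_Sg_2\to0$ weakly as $k_2\to\infty$, and $\Psi$ comes from a finite family, we can also arrange

$$\int_B|\nabla_S(g_1+g_2)|^2\ge2c_1\ell^2|B|.$$

All sufficiently small balls centered at points of $E$ can be used. By Vitali's theorem, finitely many disjoint ones cover half the measure of $E$. Let $g$ be the sum of their corrections, with the errors outside each ball taken small enough. ∎

*Proof of Theorem 4.1.* Let $\mathcal F$ be the closure of $\mathcal F_0$ in $C(S)$. It is a complete metric space of uniformly Lipschitz functions. The inclusion $\mathcal F\to W^1_2(S)$ is a pointwise limit of continuous maps, namely mollifications. By Baire's theorem its points of continuity are dense.

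Let $f$ be such a point, and let $f_j\in\mathcal F_0$ tend to $f$. Then $\Lambda f_j\to\Lambda f$ in $L_2$, so $\theta_0+\Lambda f\in\operatorname{co}V$ a.e. Suppose that $\theta_0+\Lambda f$ lies in a gap $J$ on a set of positive measure. Then the measures of the sets $\{\theta_0+\Lambda f_j\in J\}$ are bounded below for large $j$. Lemma 4.3 gives $g_j\to0$ uniformly, with $f_j+g_j\in\mathcal F_0$ and $\|\nabla_Sg_j\|_2$ bounded below. This contradicts continuity at $f$. There are only countably many gaps, so $\theta_0+\Lambda f\in V$ a.e.

By the maximum principle, the harmonic extensions of the $f_j$ have gradients bounded by $M=R_0+\operatorname{diam}V$. The same holds for the extension $h$ of $f$, and $\partial_nh=\Lambda f$ by (3.1). Since $0\in\mathcal F$, we can choose $f$ arbitrarily small. ∎

**Remark 1.** The construction of $f$ applies without change on the flat torus of dimension $d\ge2$, with $\Lambda=\Lambda_0$. Suppose that $V$ is uniformly perfect and has a gap, and let $\theta_0$ be a constant in that gap. Then $\theta_0+\Lambda_0f$ is a periodic function with values in $V$ and bounded Riesz transforms. It takes values on both sides of the gap, since its mean is $\theta_0$.

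For $d=1$ this is impossible. It would give a bounded analytic function whose boundary values lie in two disjoint rectangles and visit both. Runge's theorem would then produce a nontrivial idempotent in $H^\infty$.

**Remark 2.** Theorems 3.1 and 3.2 use finiteness only through Theorem 2.1. For fixed $M,\sigma$, the compact sets $V$ for which a suitable $\eta$ exists form an open set in the Hausdorff metric, and this set contains all finite sets. Hence these theorems hold for a residual family of compact sets, and in particular for some Cantor sets. For $\nu\ge3$, closure is therefore not decided by the topology of $V$. We do not characterize all compact sets for which it holds.

### Examples

In both examples we minimize

$$I[x]=\int_G\big(x^2+|u|^{3/2}\big)\,dt$$

over $x\in\mathcal X$ with $\Delta x=u$, $|\nabla x|\le M$, and $\partial_nx\in V$ a.e. on $S$.

**Example 1.** Let $\nu\ge2$ and $V=\{-1,1\}$, and let $M$ be large enough that some smooth function with $\partial_nx=1$ is admissible. A minimizing sequence has a subsequence satisfying (3.3). By Theorem 3.2 the minimum is attained. It is positive, since $x=0$ is not admissible.

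Switching is compatible with finite cost here. The local model in the half space is $x=\xi_1y/(\xi_1^2+y^2)^{1/2}$. It is Lipschitz, its normal derivative is $-\operatorname{sign}\xi_1$, and $\Delta x$ is locally in $L_s$ for every $s<2$.

**Example 2.** Let $\nu\ge3$, $0<\varepsilon<1$, and $V=[-1-\varepsilon,-1+\varepsilon]\cup[1-\varepsilon,1+\varepsilon]$, and let $M$ be at least the constant of Theorem 4.1. With $\theta_0=0$, that theorem gives admissible harmonic states tending uniformly to zero. The infimum of $I$ is therefore $0$, and it is not attained.
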